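# A (2 − 2/Δ)-approximation algorithm and the exact integrality gap for the feedback vertex set problem in graphs of maximum degree Δ

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chudak, Goemans, Hochbaum and Williamson gave a formulation of the weighted feedback vertex set problem in undirected graphs whose integrality gap is at most 2. We show that on graphs of maximum degree $\Delta\ge2$ the worst-case gap is exactly $2-2/\Delta$, and we give a polynomial-time algorithm with this performance guarantee; Bafna, Berman and Fujito had obtained $2-2/(3\Delta-2)$. More precisely, in any graph, a vertex of degree $d$ in the optimal solution is charged only $2-2/d$ times its weight. Relative to the relaxation, this factor is best possible for every $d\ge2$. The proof shows that a considerably weaker relaxation still has gap at most 2. As consequences, we obtain a 2-approximation algorithm for the subset feedback problem in which only terminals and edges may be deleted, and we show that fractional vertex arboricity is at most fractional arboricity.

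*Keywords:* Approximation algorithms; Feedback vertex set; Integrality gap; Iterative rounding

---

Let $G=(V,E)$ be a simple undirected graph with non-negative rational vertex weights $w_v$. A *feedback vertex set* (fvs) is a set $F\subseteq V$ such that $G-F$ is a forest, and the problem FVS asks for one of minimum weight. We assume that $G$ has no isolated vertices, and write $d(v)$ for the degree of $v$ and $\Delta$ for the maximum degree.

Bafna, Berman and Fujito [1] and Becker and Geiger [2] found 2-approximation algorithms for FVS. Chudak, Goemans, Hochbaum and Williamson [7] recast both as primal–dual algorithms, and deduced that two linear programming relaxations have integrality gap at most 2. Chandrasekaran et al. [5] proved the same bound for several relaxations that can be solved in polynomial time. Recently, Chandrasekaran, Chekuri and Kulkarni [6] obtained a 2-approximation algorithm by iterative rounding of the first relaxation of [7].

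No smaller constant is expected for all graphs. FVS is at least as hard to approximate as vertex cover, for which the factor 2 is optimal under the Unique Games Conjecture [17]; a recent preprint [18] states the corresponding NP-hardness result. In terms of the degree, the best published guarantee that we know of is $2-2/(3\Delta-2)$, from [1].

In this note we replace the factor 2 by the sharp degree-dependent factor. We give a polynomial-time algorithm that finds an fvs $F$ with

$$w(F)\le\sum_{v\in F^*}\Big(2-\frac{2}{d(v)}\Big)w_v$$

for every fvs $F^*$. We also show that every fractional solution of the first relaxation of [7] can be rounded with the same factors, none of which can be lowered. Thus its integrality gap is exactly $2-2/\Delta$, and on graphs with $n$ vertices it is exactly $2-2/(n-1)$. For $\Delta=4,5,6$ the guarantees of [1] are $9/5$, $24/13$ and $15/8$, and ours are $3/2$, $8/5$ and $5/3$. (For $\Delta\le3$ the problem can be solved exactly by matroid parity [20, 15].)

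The ratio $2-2/\Delta$ matches Hochbaum's ratio for vertex cover [14]. We claim that it is optimal only relative to the relaxation: for vertex cover, semidefinite programming does better when $\Delta$ is large [13]. Our algorithm uses the ellipsoid method, so it is slower than those of [1, 2].

The main step concerns the second relaxation of [7], whose right-hand sides contain the size of a smallest fvs of a subgraph. We show that this term can be dropped, and the gap is still at most 2. The resulting slack pays for the improvement. The proof follows Jain's iterative rounding method [16]. We take from [5] the observation that tight constraints can be uncrossed when all variables are below $1/2$, and from [6] the plan of counting positive variables in nested tight sets.

Section 1 introduces the weaker inequalities and proves the property of them that we need. Section 2 gives a solvable relaxation and its dual, and Section 3 the algorithm. Section 4 determines the integrality gap. Section 5 contains the two consequences.

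## 1. Some weaker inequalities

We use the notation of [7]. For $S\subseteq V$, let $E[S]$ be the edge set of the induced subgraph $G[S]$, let $d_S(v)$ be the degree of $v$ in $G[S]$, and put $b(S)=|E[S]|-|S|+1$. For a vector $a$ and a set $X$, we write $a(X)=\sum_{i\in X}a_i$. We consider the inequalities

$$\sum_{v\in S}d_S(v)\,z_v\ \ge\ b(S),\qquad \emptyset\ne S\subseteq V. \tag{1}$$

Let $Q(G)$ be the polytope of all $z\in[0,1/2]^V$ that satisfy (1). In this section isolated vertices are allowed.

**Theorem 1.1.** *Every non-zero extreme point of $Q(G)$ has a coordinate equal to $1/2$.*

For an edge $e=uv$, put $f_e=1-z_u-z_v$. The left-hand side of (1) equals $|E[S]|-f(E[S])$, so (1) is equivalent to

$$f(E[S])\le|S|-1,\qquad \emptyset\ne S\subseteq V. \tag{2}$$

When $z\in[0,1/2]^V$ we have $f\ge0$, and (2) says that $f$ lies in the forest polytope. This can be tested, and a violated inequality found, in polynomial time [8]. Hence the ellipsoid method finds an extreme point of $Q(G)$ minimizing a given linear function in polynomial time [12].

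The analyses in [7] rest on bounds that hold for every minimal fvs. The bound needed for (1) would be $\sum_{v\in F}d(v)\le2b(V)$, and it is false. Take $k\ge3$ disjoint triangles, each with two distinguished vertices $u_i$ and $v_i$, and add the edges $u_iv_{i+1}$, with indices modulo $k$. The vertices $v_i$ form a minimal fvs of total degree $3k$, whereas $b(V)=k+1$. This is why we work with extreme points.

**Proof of Theorem 1.1.** Suppose that $z\ne0$ is an extreme point with $z_v<1/2$ for all $v$. Then $f_e>0$ for every edge $e$. Let $P=\{v:z_v>0\}$, and let $g(S)=|S|-1-f(E[S])\ge0$. Call a non-empty set $S$ *tight* if $g(S)=0$; in particular, every singleton is tight. Define $r(S)\in\mathbb R^P$ to have entry $d_S(v)$ for $v\in S\cap P$, and entry 0 elsewhere. Since $z$ is an extreme point and no upper bound holds with equality, the vectors $r(S)$ of the tight sets span $\mathbb R^P$.

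We first find a laminar basis. Let $A$ and $B$ be intersecting tight sets, and let $N$ be the set of edges between $A\setminus B$ and $B\setminus A$. Then

$$0=g(A)+g(B)=g(A\cap B)+g(A\cup B)+f(N).$$

Thus $A\cap B$ and $A\cup B$ are tight and $N=\emptyset$. It follows that

$$r(A)+r(B)=r(A\cap B)+r(A\cup B). \tag{3}$$

Say that two sets *cross* if they intersect and neither contains the other. Let $\mathcal M$ be a maximal laminar family of tight sets. Suppose that some tight set $A$ has $r(A)$ outside the span of $\{r(S):S\in\mathcal M\}$, and choose such an $A$ crossing as few members of $\mathcal M$ as possible. By maximality, $A$ crosses some $B\in\mathcal M$. By laminarity, a member of $\mathcal M$ that crosses $A\cap B$ or $A\cup B$ also crosses $A$, while $B$ crosses neither of these two sets. By (3), one of the two has its vector outside the span, contradicting the choice of $A$. Hence there is a laminar family $\mathcal L\subseteq\mathcal M$ whose vectors form a basis of $\mathbb R^P$. In particular, $|\mathcal L|=|P|>0$.

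Next we prove the following statement:

$$\text{if }A\subseteq S\text{ are tight and }(S\setminus A)\cap P=\emptyset,\text{ then }r(S)=r(A). \tag{4}$$

Let $K$ be the vertex set of a component of $G[S\setminus A]$, and let $N_K$ be the set of edges between $K$ and $A$. There are at least $|K|-1$ edges inside $K$, each with $f_e=1$. By (2), we therefore have $f(E[K])=|K|-1$. Applying (2) to $A\cup K$ and using the tightness of $A$ gives $f(N_K)\le1$. Since $S$ is also tight,

$$\sum_K\big(|K|-1+f(N_K)\big)=|S|-|A|=\sum_K|K|,$$

so $f(N_K)=1$ for every $K$. An edge of $N_K$ with endpoint $u\in A$ has value $1-z_u>1/2$. Thus $N_K$ consists of a single edge, whose endpoint in $A$ has $z_u=0$. No vertex of $A\cap P$ has a neighbor in $S\setminus A$, and (4) follows.

Finally, view $\mathcal L$ as a rooted forest ordered by inclusion. Suppose that it has $\ell$ leaves and $m$ members with exactly one child. At most $\ell-1$ members have two or more children, so $|\mathcal L|\le2\ell+m-1$.

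If $S\in\mathcal L$ has exactly one child $A$, then $S\setminus A$ meets $P$, by (4) and linear independence. Every leaf $S$ contains at least two vertices of $P$. Otherwise we could apply (4) to a singleton $A\subseteq S$ containing $S\cap P$, and obtain $r(S)=r(A)=0$. The leaves and the sets $S\setminus A$ just considered are pairwise disjoint. Therefore $|P|\ge2\ell+m>|\mathcal L|$, a contradiction. □

## 2. A new relaxation

We now turn (1) into a lower bound that can be computed and easily checked. A *feedback edge set* is a set of edges whose removal leaves a forest. Let $\mathcal R$ be the family of these sets, and let $\delta(v)$ be the set of edges at $v$. Consider the linear program

$$\begin{aligned}(P)\qquad\text{Min.}\ &\sum_{v\in V}w_vz_v\\ \text{s.t. }\ &z_u+z_v\ge\sum_{R\in\mathcal R:\,uv\in R}\mu_R,&&uv\in E,\\ &\sum_{R\in\mathcal R}\mu_R=1,\\ &z\ge0,\quad\mu\ge0,\end{aligned}$$

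and its dual

$$\begin{aligned}(D)\qquad\text{Max.}\ &t\\ \text{s.t. }\ &\lambda(R)\ge t,&&R\in\mathcal R,\\ &\lambda(\delta(v))\le w_v,&&v\in V,\\ &\lambda\ge0.\end{aligned}$$

Call $\lambda\ge0$ a *fractional matching* if $\lambda(\delta(v))\le w_v$ for all $v$, and let $\varphi(\lambda)=\min_{R\in\mathcal R}\lambda(R)$. Then $(D)$ maximizes $\varphi$ over fractional matchings. The minimum defining $\varphi(\lambda)$ is attained by the complement of a maximum-weight forest. This gives a separation algorithm for $(D)$, so optimal solutions of both programs can be found in polynomial time [12].

**Lemma 2.1.** *If $(z,\mu)$ is feasible for $(P)$, then $z$ satisfies (1).*

**Proof.** Every $R\in\mathcal R$ contains at least $b(S)$ edges of $E[S]$. Hence

$$\sum_{v\in S}d_S(v)z_v=\sum_{uv\in E[S]}(z_u+z_v)\ge\sum_{R}\mu_R\,|R\cap E[S]|\ge b(S).\qquad\square$$

The next lemma shows that $\varphi(\lambda)$ is a lower bound on the optimum with room to spare.

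**Lemma 2.2.** *For every fractional matching $\lambda$ and every fvs $F^*$,*

$$\varphi(\lambda)\le\sum_{v\in F^*}\Big(1-\frac1{d(v)}\Big)w_v.$$

**Proof.** Start from the forest $G-F^*$, and add the vertices of $F^*$ one at a time. Suppose that $v$, when added, has $j$ edges to the vertices already present. If $j\ge1$, keep one of these edges of largest $\lambda$-value and discard the others. The discarded edges have total value at most

$$(1-1/j)\,\lambda(\delta(v))\le(1-1/d(v))\,w_v.$$

Each vertex enters as a leaf or as an isolated vertex, so the graph remains a forest. The discarded edges therefore form a feedback edge set. □

## 3. The algorithm

The algorithm solves $(P)$ and $(D)$, and passes the optimal vector $z$ to the procedure in Fig. 1.

> **Round**$(z)$
>
> 1. $F\leftarrow\{v:z_v\ge1/2\}$; $H\leftarrow G-F$
> 2. While $H$ contains a cycle
> 3. &emsp; $z\leftarrow$ an extreme point of $Q(H)$ minimizing $\sum_{v\in V(H)}w_vz_v$
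> 4. &emsp; Add every $v\in V(H)$ with $z_v=1/2$ to $F$, and delete it from $H$
> 5. Output $F$

*Fig. 1. The rounding procedure.*

**Theorem 3.1.** *Given any rational $z\ge0$ satisfying (1), the procedure of Fig. 1 finds in polynomial time an fvs $F$ with $w(F)\le2\sum_vw_vz_v$.*

**Proof.** Deleting vertices does not change the inequalities (1) for the subsets of the remaining vertices. Thus, whenever line 3 is reached, the restriction of the current $z$ to $V(H)$ belongs to $Q(H)$. Consider the quantity

$$w(F)+2\sum_{v\in V(H)}w_vz_v.$$

After line 1 it is at most twice the cost of the input vector. Line 3 does not increase it, and line 4 leaves it unchanged. This proves the bound on $w(F)$.

If $H$ contains a cycle, the vertex set $S$ of that cycle has $b(S)\ge1$, so $0\notin Q(H)$. By Theorem 1.1, line 4 then deletes at least one vertex. There are therefore at most $|V|$ iterations, each taking polynomial time, and at the end $H=G-F$ is a forest. □

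We can now prove the performance guarantee.

**Theorem 3.2.** *The algorithm constructs in polynomial time an fvs $F$ and a fractional matching $\lambda$ such that, for every fvs $F^*$,*

$$w(F)\ \le\ 2\varphi(\lambda)\ \le\ \sum_{v\in F^*}\Big(2-\frac2{d(v)}\Big)w_v.$$

*In particular, it is a $(2-2/\Delta)$-approximation algorithm on graphs of maximum degree $\Delta\ge2$.*

**Proof.** For optimal solutions of $(P)$ and $(D)$, duality gives $\sum_vw_vz_v=\varphi(\lambda)$. The first inequality follows from Lemma 2.1 and Theorem 3.1, and the second from Lemma 2.2. □

The vector $\lambda$ certifies the guarantee, and checking it takes one maximum-weight forest computation.

## 4. The integrality gap

The first relaxation of Chudak et al. [7] is

$$\begin{aligned}(LP)\qquad\text{Min.}\ &\sum_{v\in V}w_vx_v\\ \text{s.t. }\ &\sum_{v\in S}(d_S(v)-1)x_v\ge b(S),&&S\subseteq V:\ E[S]\ne\emptyset,\\ &x\ge0.\end{aligned}$$

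Its 0–1 solutions are the incidence vectors of the feedback vertex sets. Its *integrality gap* on a class of graphs is the supremum, over graphs in the class and non-negative weights, of the ratio between the minimum weight of an fvs and the optimal value of $(LP)$.

**Theorem 4.1.** *Given any feasible rational solution $x$ of $(LP)$, one can find in polynomial time an fvs $F$ with*

$$w(F)\le\sum_{v\in V}\Big(2-\frac2{d(v)}\Big)w_vx_v.$$

*For each $d\ge2$, the statement becomes false if the factor for vertices of degree $d$ is lowered, whatever factors are used for the other degrees.*

**Proof.** Put $z_v=(1-1/d(v))x_v$. If $E[S]=\emptyset$, then $b(S)\le0$ and (1) holds. Otherwise, since $d_S(v)\le d(v)$,

$$\sum_{v\in S}d_S(v)z_v=\sum_{v\in S}\Big(d_S(v)-\frac{d_S(v)}{d(v)}\Big)x_v\ge\sum_{v\in S}(d_S(v)-1)x_v\ge b(S).$$

The first statement now follows from Theorem 3.1.

For the second we use complete graphs, as in the asymptotic example in [7]. Take $K_{d+1}$ with unit weights, and let $x_v=d/(2(d+1))$ for all $v$. The constraint for a set of size $k\ge2$ reads

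$$k(k-2)\,\frac{d}{2(d+1)}\ge\frac{(k-1)(k-2)}2.$$

It holds because $(k-1)/k\le d/(d+1)$. The value of $x$ is $d/2$, while every fvs has at least $d-1$ vertices. The ratio is $2-2/d$. □

A graph with $n$ vertices has $\Delta\le n-1$, with equality for $K_n$. We obtain the following sharp form of Corollary 3.2 of [7].

**Corollary 4.2.** *The integrality gap of $(LP)$ is exactly $2-2/\Delta$ on graphs of maximum degree $\Delta\ge2$, and exactly $2-2/(n-1)$ on graphs with $n\ge3$ vertices.*

The upper bound also holds for the second relaxation of [7], which underlies the Becker–Geiger algorithm. Its constraints are $\sum_{v\in S}d_S(v)x_v\ge b(S)+\tau(S)$, where $\tau(S)$ is the size of a smallest fvs of $G[S]$. Recall that the *cyclomatic number* of a graph is the size of a smallest feedback edge set. It is at least $b(S)$ for $G[S]$, and deleting a vertex lowers it by at most $\Delta-1$. Hence $\tau(S)\ge b(S)/(\Delta-1)$. The vector $z=(1-1/\Delta)x$ therefore satisfies (1), and Theorem 3.1 applies.

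## 5. Two consequences

Theorem 3.2 loses nothing on vertices of degree 2. This lets us extend the factor 2 to a more general problem. We are given a set $T\subseteq V$ of *terminals* with non-negative weights $w$, and non-negative edge costs $c$. We must delete terminals and edges of minimum total cost so that no remaining cycle passes through a terminal.

This problem contains FVS. It also contains the subset feedback edge set problem, for which Even, Naor, Schieber and Zosin [9] gave a 2-approximation algorithm. It does not allow the deletion of non-terminal vertices; for that version the best published guarantee is 8 [10]. Our use of cut trees follows Saran and Vazirani's analysis for minimum $k$-cuts [19].

**Theorem 5.1.** *The subset feedback problem in which only terminals and edges may be deleted has a 2-approximation algorithm.*

**Proof.** For each incidence between a terminal $s$ and an edge $e$, subdivide $e$ by a new non-terminal next to $s$. Make the new edge at $s$ undeletable, and let the remaining piece of $e$ keep its cost. This gives an equivalent instance, in which the edges at terminals form disjoint stars and all deletable edges lie in $G_0=G-T$.

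Compute a Gomory–Hu tree $\Gamma$ of $G_0$ with capacities $c$ [11]. This is a tree on $V(G_0)$ with two properties. The value $c'_e$ of a tree edge $e$ is the capacity of the cut of $G_0$ defined by $\Gamma-e$. The minimum cut separating two vertices has capacity equal to the least value on the tree path between them.

Let $G'$ consist of $\Gamma$ and the stars. Subdivide each tree edge $e$ by a vertex of weight $c'_e$, and give all other non-terminals weight $2w(T)+1$. Apply Theorem 3.2. Since $T$ is an fvs, the result consists only of a set $F$ of terminals and the vertices subdividing a set $R$ of tree edges.

Delete from $G$ the set $F$ and the cuts corresponding to $R$. This costs at most $w(F)+c'(R)$. Every remaining edge of $G_0$ has both ends in one component of $\Gamma-R$. A remaining cycle through a terminal would thus give a closed walk in $G'-F-R$ that uses some star edge exactly once. This is impossible in a forest, so the solution is feasible.

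Now let $(F^*,D^*)$ be an optimal solution. Let $A_1,\dots,A_p$ be the vertex sets of the components of $G_0-D^*$, and let $c_i$ be the capacity of the cut of $G_0$ around $A_i$. Then $\sum_ic_i\le2c(D^*)$. We will find a set $R^*$ of tree edges such that $G'-F^*-R^*$ is a forest and $c'(R^*)\le\sum_ic_i$. Subdividing vertices have degree 2, so Theorem 3.2 will then give

$$w(F)+c'(R)\le2w(F^*)+c'(R^*)\le2\big(w(F^*)+c(D^*)\big).$$

Build a maximal forest of $G'-F^*$ greedily, taking first the star edges and then the tree edges in order of decreasing value. Let $R^*$ be the set of rejected edges. For $\theta\ge0$, let $\Gamma_\theta$ be the spanning subgraph of $\Gamma$ formed by the edges of value greater than $\theta$. Let $\beta(\theta)$ be the cyclomatic number of $\Gamma_\theta$ together with the stars of $T\setminus F^*$. Exactly $\beta(\theta)$ edges of $R^*$ have value greater than $\theta$, so $c'(R^*)=\int_0^\infty\beta(\theta)\,d\theta$. It suffices to prove that $\beta(\theta)\le h$, where $h=|\{i:c_i>\theta\}|$.

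Contracting the components of $\Gamma_\theta$ does not change the cyclomatic number. Each $A_i$ with $c_i\le\theta$ is a union of these components, since no cut of capacity at most $\theta$ splits one of them. Identify each such $A_i$ to one vertex, and identify the union of the other $h$ sets, if there are any, to one further vertex. Identifying two vertices raises the cyclomatic number by 0 or 1, so the resulting multigraph has cyclomatic number at least $\beta(\theta)$.

The same multigraph arises from $G-F^*-D^*$ by first shrinking every $A_i$ to a vertex, and then identifying $h$ of these vertices. The first step gives a forest, because $(F^*,D^*)$ is feasible. Thus the cyclomatic number is at most $h$, as required. □

Our second consequence comes from taking $z$ to be constant. For a graph with at least one edge, the *fractional arboricity* is

$$\gamma(G)=\max_{|S|\ge2}\frac{|E[S]|}{|S|-1}.$$

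The *fractional vertex arboricity* is the least total weight of a fractional cover of $V$ by induced forests. The following is a fractional analogue of Burr's theorem [4] that vertex arboricity is at most arboricity.

**Corollary 5.2.** *Let $G$ have at least one edge. For all non-negative vertex weights, $G$ has an induced forest of weight at least $w(V)/\gamma(G)$. Equivalently, its fractional vertex arboricity is at most $\gamma(G)$.*

**Proof.** Put $z_v=(1-1/\gamma(G))/2$ for all $v$. Then $f_e=1/\gamma(G)$ for every edge, so (2) holds. Theorem 3.1 gives an fvs of weight at most $(1-1/\gamma(G))\,w(V)$, and its complement is the required forest. The equivalence is linear programming duality. □

Equality holds for cycles and complete graphs. By Euler's formula, a planar graph of girth at least $g\ge3$ has $\gamma(G)\le g/(g-2)$. In particular, planar graphs of girth at least 5 have fractional vertex arboricity at most $5/3$; Bonamy, Kardoš, Kelly and Postle [3] proved the bound $2-1/324$.
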